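# Change point or non-linearity? The critical order for testing in non-linear autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a change point can be told apart from an unknown non-linear autoregression of order $p$. The null hypothesis leaves the autoregression function arbitrary and only bounds the noise level from below by $\sigma_0$. For a change between two bounded regression functions with Gaussian noise of level $\sigma>\sigma_0$, the critical order is
$$p_n^*=\frac{\log\log n}{\log(\sigma^2/\sigma_0^2)}.$$
Up to $p_n^*-O(1)$, one neural network CUSUM test detects every such change and keeps its asymptotic level uniformly over the null hypothesis, without stationarity, mixing or smoothness assumptions. From $p_n^*+O(\log^*n)$ on, stationary autoregressions given by networks with one hidden layer imitate the change, however large it is, and no test has non-trivial average power. If $\sigma=\sigma_0$, the critical order is instead $\log n$ divided by the Chernoff information of the two regimes.

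## 1 Introduction

A time series that behaves in one way for a long time and then in another may have undergone a structural break. It may also follow a single non-linear law with two long-lived states. The first explanation calls for discarding old data and the second for keeping them. That the two are easily confused is known from parametric studies such as [Koop and Potter, 2001] and [Carrasco, 2002].

Tests for changes in linear autoregressions are well understood, see [Davis et al., 1995] and [Hušková et al., 2007]. To allow for an unknown regression function, [Kirch and Tadjuidje Kamgaing, 2012] use the residuals of a neural network. [Kirch and Schwaar, 2025] use its full score, with the aim of a universal test. Other non-parametric procedures are given by [Mohr and Neumeyer, 2020] and, for monitoring, by [Chen et al., 2022] and [Bastian et al., 2026].

These works assume weak dependence and keep the process fixed as $n$ grows. This excludes the competing explanation from the outset, since states that live as long as the sample disappear in the limit. To rule it out from the data, a test has to keep its level *uniformly* in the regression function. Such uniformity fails in related problems ([Preinerstorfer and Pötscher, 2016], [Shah and Peters, 2020]). For finite reversible chains the mixing time can be estimated from the path ([Hsu et al., 2019]), but the transition law of an arbitrary autoregression cannot be estimated uniformly.

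We show that the answer is governed by the order $p$. Kirch and Schwaar keep the order small in their application, out of concern that a large one prevents detection. It turns out that this limit applies to every method, and we locate it.

- We give a test whose asymptotic level holds uniformly over all autoregression functions. Compared with the underlying score CUSUM test, it loses no asymptotic power for any fixed order, nor up to $p_n^*-O(1)$ (Theorems 3.1 and 3.2).
- Beyond $p_n^*+O(\log^*n)$ no test can succeed (Theorem 3.3).
- If the noise level equals its lower bound, the critical order is exponentially larger (Theorem 3.4).

The impossibility proof uses several ideas from other areas. The regime is stored by the feedback code of [Schalkwijk and Kailath, 1966], written as an unstable recursion as in [Elia, 2004], with dithered lattices as in [Chen and Wornell, 2001]. Hashing earlier outputs to hide a signal comes from [Christ et al., 2024], and [Zamir, 2024] combines it with feedback codes. Shah and Peters also exploit the fine digits of a continuous variable. Synchronization uses [Cole and Vishkin, 1986] and [Goldberg et al., 1988]. What has to be added is a code that is stationary, has exactly Gaussian output, can be read from a sliding window, and tolerates a drift that depends on the message.

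Section 2 sets up the hypotheses. Section 3 contains the test and the critical orders, and Section 4 discusses limitations. All proofs are in the attachment.

## 2 Modeling with neural networks

### 2.1 Model

**N.1** We observe $X_1,\dots,X_n$ and write $Y_t=(X_{t-1},\dots,X_{t-p})$. The errors $\varepsilon_t$ are standard normal and independent of the past, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. By $\log^*n$ we denote the number of times the logarithm must be applied to $n$ to reach a value below one.

Fix $\sigma_0>0$ and $\kappa\in(0,1]$. The null hypothesis $\mathcal H_p(\kappa,\sigma_0)$ consists of all laws satisfying the following assumption.

**A.1** The process is a time-homogeneous Markov chain of order $p$ with arbitrary initial law. For some measurable $g$, its transition kernel satisfies
$$K(y,B)\ge\kappa\,P\big(g(y,V)+\sigma_0\varepsilon_1\in B\big)\qquad\text{for all }y,B,$$
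where $V$ is uniform on $[0,1]$ and independent of $\varepsilon_1$.

With $\kappa=1$ this covers $X_t=g(Y_t)+s(Y_t)\varepsilon_t$ for all measurable $g$ and $s\ge\sigma_0$. Smaller $\kappa$ also admits, for example, Student or Laplace errors. The chain may be metastable, null recurrent or explosive.

Let $\psi:\mathbb R\to[0,1]$ be continuous with limits $0$ at $-\infty$ and $1$ at $+\infty$. A network is a function
$$f(y)=\nu_0+\sum_{i=1}^h\nu_i\,\psi(\langle w_i,y\rangle+b_i),\qquad h\in\mathbb N .$$
By [van Nuland, 2024], every continuous function on $\mathbb R^p$ that vanishes at infinity is a limit of networks, uniformly on all of $\mathbb R^p$. We write $\mathcal N_p(\sigma_0)\subset\mathcal H_p(1,\sigma_0)$ for the stationary solutions of $X_t=f(Y_t)+\sigma_0\varepsilon_t$ with $f$ a network. Both classes increase with $p$.

We often use *Doeblin's bound*. If the drift is bounded by $L$ and the noise is $\sigma\varepsilon_t$, all transition densities are at least $\sigma^{-1}\varphi((|x|+L)/\sigma)$. There is then a unique stationary law. It is approached geometrically in total variation, uniformly in the starting value, with constants depending only on $L/\sigma$ and the order. In particular, every member of $\mathcal N_p(\sigma_0)$ is geometrically mixing.

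**A.2** Fix $d\ge1$, $\sigma\ge\sigma_0$ and measurable $g_1,g_2:\mathbb R^d\to[-L,L]$ that differ on a set of positive measure. Under $Q_m^{12}$,
$$X_t=\begin{cases}g_1(X_{t-1},\dots,X_{t-d})+\sigma\varepsilon_t,&t\le m,\\ g_2(X_{t-1},\dots,X_{t-d})+\sigma\varepsilon_t,&t>m,\end{cases}$$
started from the stationary law of regime 1. Under $Q_m^{21}$ the regimes are interchanged.

The second segment thus takes its starting values from the first. We abbreviate the drifts by $g_j(Y_t)$. For a test $\chi_n$ with values in $[0,1]$, the size over a class $\mathcal P$ and the average power are
$$\operatorname{size}(\chi_n;\mathcal P)=\sup_{P\in\mathcal P}E_P\chi_n,\qquad \beta(\chi_n)=\frac1{2n}\sum_{m=1}^n\big(E_{Q_m^{12}}\chi_n+E_{Q_m^{21}}\chi_n\big).$$

### 2.2 Properties of the two regimes

Let $\pi_j$ be the stationary law of $Y_t$ in regime $j$, and let $\omega_p$ be the total mass of $\pi_1\wedge\pi_2$.

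**Proposition 2.1.** *Under A.2 the Chernoff information $I=\lim_{p\to\infty}-p^{-1}\log\omega_p$ exists and lies in $(0,\infty)$. There is a rule that identifies the regime from $p$ consecutive observations of that regime with error probability at most $e^{-p(I+o(1))}$, uniformly in the starting values.*

## 3 Change point procedures

### 3.1 Asymptotics of the test

The test has two parts: a check on how often large observations occur, and a CUSUM statistic. Put $\ell=\lceil n^{1/30}\rceil$ and
$$\hat F_n(x)=\ell^{-1/3}+\max_{0\le s\le n-\ell}\frac1\ell\,\#\{s<t\le s+\ell:\ |X_t|>\sigma_0x\}.$$

**N.2** For reals $r_k\ge0$ and integers $1\le x_k\le n$, $k=1,\dots,p$, set $a_0=0$ and
$$a_k=a_{k-1}+\tfrac12(r_k+k+1)^2+\log(1/\kappa),\qquad \lambda_k=\kappa\,4^{-k-2}e^{-a_{k-1}}\bar\Phi(x_k-r_k).$$
The *certificate* $\mathcal C_n$ is the event that some such choice satisfies $a_p\le\log\ell$ and $\hat F_n(x_k)\le\lambda_k$ for all $k\le p$.

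The certificate involves no estimate of $g$. We will see that it nevertheless forces the chain to forget its past quickly.

Let $\log n\le n_0=o(n)$. Let $q$ be a vector-valued function of $(X_t,Y_t)$ of fixed dimension, chosen in any way from $X_1,\dots,X_{n_0}$, with entries clipped to $[-\ell,\ell]$. The leading example is the network score $\nabla f(Y_t,\hat\theta)(X_t-f(Y_t,\hat\theta))$ of Kirch and Schwaar for a network on a fixed number of lags, here fitted on the initial stretch. No identifiability is needed.

Write $q_t=q(X_t,Y_t)$, let $\bar q$ be the mean over $n_0<t\le n$, and put $S(k;q)=\sum_{t=n_0+1}^k(q_t-\bar q)$. Let $\hat\Gamma$ be the average of $S_iS_i^{\mathsf T}/b$, where the $S_i$ are the increments of $S(\cdot;q)$ over consecutive batches of length $b=\lfloor\sqrt n\rfloor$. Define
$$T_n=\frac1{\sqrt{n-n_0}}\max_k\|S(k;q)\|_A,\qquad A=(\hat\Gamma+\ell^{-1}\mathrm{Id})^{-1},\quad\|x\|_A^2=x^{\mathsf T}Ax .$$
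Let $c_\alpha$ be the $(1-\alpha)$-quantile of the maximal Euclidean norm of a standard Brownian bridge of the dimension of $q$.

To catch changes that $q$ misses, enumerate all single neurons $\psi(w_0X_t+\dots+w_kX_{t-k}+w)$, $k\geq 0$, with rational weights. Let $T_n'$ be the maximum of $\max_k|S(k;\cdot)|$ over those of the first $n$ neurons that use at most $p$ lags. The test is
$$\chi_n^*=\mathbf 1_{\mathcal C_n}\,\mathbf 1\{T_n>c_\alpha\text{ or }T_n'>n^{3/4}\}.$$

**Theorem 3.1.** *For every sequence $p=p_n$,*
$$\limsup_{n\to\infty}\operatorname{size}\big(\chi_n^*;\mathcal H_p(\kappa,\sigma_0)\big)\le\alpha .$$

**Theorem 3.2.** *In each of the following cases, in which the process may depend on $n$, we have $P(\mathcal C_n)\to1$ and hence $E\chi_n^*\ge P(T_n>c_\alpha)-o(1)$.*

*a) The order $p$ is fixed, the $X_t$ are tight uniformly in $t$ and $n$, and the strong mixing coefficients decay faster than any power, uniformly in $n$.*

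*b) $X_t=U_t+\sigma\varepsilon_t$ with predictable $|U_t|\le L$ and $\sigma>\sigma_0$, and $p\le p_n^*-C$, where $C$ depends only on $L,\sigma,\sigma_0,\kappa$.*

Both cases include local alternatives.

### 3.2 The critical order

The following is our main result.

**Theorem 3.3.** *Assume A.2 with $\sigma>\sigma_0$.*

*a) There is $C$ such that for $d\le p\le p_n^*-C$ the test $\chi_n^*$ has asymptotic size at most $\alpha$ over $\mathcal H_p(\kappa,\sigma_0)$ and $\beta(\chi_n^*)\to1$.*

*b) For every $\eta>0$ there is $C$ such that, for all large $n$, all $p\ge p_n^*+C\log^*n$ and every test $\chi_n$,*
$$\beta(\chi_n)\le\operatorname{size}\big(\chi_n;\mathcal N_p(\sigma_0)\big)+\eta .$$

The test in a) does not use $g_1,g_2,d$ or $\sigma$, while the tests in b) may use all of them. The critical order does not depend on the size of the change.

The reason for the value $p_n^*$ is as follows. A regression function can spend the variance $\sigma^2-\sigma_0^2$ on a signal that looks like noise and records the current regime. With $p$ lags, the best probability of misreading this signal has logarithm of order $-(\sigma^2/\sigma_0^2)^p$. The regime survives for $n$ steps once this probability is below $1/n$.

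**Remark 3.1.** A lower bound on the noise is needed even for a fixed order. If $\sigma_0$ may depend on $n$ and $\sigma/\sigma_0>4\sqrt{\log n}$, then b) holds with $p=d+2$.

For $\sigma=\sigma_0$ there is no spare variance, and the regime has to be read from the visible dynamics.

**Theorem 3.4.** *Assume A.2 with $\sigma=\sigma_0$, and let $0<\eta<1$.*

*a) If $p\le(1-\eta)I^{-1}\log n$, there are tests, depending on $g_1$ and $g_2$, with $\operatorname{size}(\chi_n;\mathcal H_p(1,\sigma_0))\to0$ and $\beta(\chi_n)\to1$.*

*b) If $p\ge(1+\eta)I^{-1}\log n$, all tests satisfy $\beta(\chi_n)\le e\cdot\operatorname{size}(\chi_n;\mathcal N_p(\sigma_0))+o(1)$.*

For a change in the mean from $\mu_1$ to $\mu_2$, this critical order is $8\sigma^2\log n/(\mu_1-\mu_2)^2$.

## 4 Conclusion

A change point can be separated from arbitrary non-linearity of any fixed order, and the weak dependence that the test needs can be checked from the data. The separation ends at an order that we have determined up to $O(\log^*n)$. This does not contradict limit theorems for a fixed process, because the imitating networks depend on $n$.

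The results are asymptotic. The constants in the certificate were chosen for short proofs and are far too conservative for applications. We have not treated exogenous regressors, and we do not bound the number of neurons in the imitating networks. How the critical order depends on such a bound remains open.

# Attachment

## 5 Proofs

### 5.1 Proofs of Section 2

**Proof of Proposition 2.1.** Scale so that $\sigma=1$, and put $\underline\varphi(x)=\varphi(|x|+L)$. From any initial law, $p\ge d$ consecutive observations of regime $j$ have a density $f_0(x_1,\dots,x_d)\Lambda_j(x)$. Here $\Lambda_j$ is the product of the last $p-d$ transition densities, and
$$1\le f_0/\underline\varphi^{\otimes d}\le\prod_{i\le d}e^{2L|x_i|+L^2}.$$
Let $v_p=\int\underline\varphi^{\otimes d}\,(\Lambda_1\wedge\Lambda_2)$. Bounding $d$ transition densities from below by $\underline\varphi$ gives $v_{p+p'}\ge v_pv_{p'}$. By Fekete's lemma, $-p^{-1}\log v_p$ has a finite limit $I$.

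Consider the rule that selects the larger $\Lambda_j$. Splitting according to whether $\max_{i\le d}|x_i|\le p^{3/4}$, its error probability is at most
$$\int f_0\,(\Lambda_1\wedge\Lambda_2)\le e^{o(p)}v_p+2d\,\bar\Phi(p^{3/4}-L)=e^{-p(I+o(1))}.$$
The overlap $\omega_p$ lies between $v_p$ and the sum of the two stationary error probabilities, so it has the same exponent.

Finally, some bounded function of $d+1$ consecutive observations has different stationary means in the two regimes. Its sample mean has exponentially small deviation probabilities under Doeblin's bound ([Glynn and Ormoneit, 2002]). Hence $I>0$. ∎

### 5.2 Proofs of Section 3.1

From now on we scale so that $\sigma_0=1$.

#### 5.2.1 Preliminary results

Since $a_p\ge2p$, the certificate is empty unless $2p\le\log\ell$. We assume this inequality until the end of the proof of Theorem 3.1.

Fix a kernel as in A.1, and let $K^p(y,\cdot)$ be the law of the next $p$ observations from state $y$. Let $\mathcal G$ be the set of $y$ for which $(\ell K^p(y,\cdot))\wedge N(0,\mathrm{Id}_p)$ has mass at least $3/4$. Then
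$$K^p(y,\cdot)\wedge K^p(y',\cdot)\text{ has mass at least }1/(2\ell)\qquad(y,y'\in\mathcal G).\tag{1}$$

**Lemma 5.1.** *With N.2, if $a_p\le\log\ell$ and $P_y(|X_k|>x_k)\le2^k\lambda_k$ for all $k\le p$, then $y\in\mathcal G$.*

**Proof.** Let $\nu$ be the law of independent standard normal $u_1,\dots,u_p$ and uniform $v_1,\dots,v_p$. Let $G_k$ be the value of $g(\cdot,v_k)$ at the state reached from $y$ by appending $u_1,\dots,u_{k-1}$. By A.1, the law of $(X_1,\dots,X_k)$ dominates the $u$-marginal of the measure with $\nu$-density
$$\prod_{i\le k}\kappa\exp(u_iG_i-G_i^2/2).$$
This density is at least $e^{-a_k}$ on $A_k=\{|u_i|\le i+1,\ |G_i|\le r_i\text{ for }i\le k\}$. With $B_k=A_{k-1}\cap\{|G_k|>r_k\}$ we get
$$P_y(|X_k|>x_k)\ge e^{-a_{k-1}}\nu(B_k)\,\kappa\,\bar\Phi(x_k-r_k).$$
Thus $\nu(B_k)\le2^{-k-4}$, and $\nu(A_p)\ge1-1/16-2\sum_{k\geq 1}\bar\Phi(k+1)\ge3/4$. On $A_p$ the density is at least $1/\ell$. ∎

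**Lemma 5.2.** *Outside an event of probability $o(1)$, uniformly over A.1, the certificate implies that any $2\ell-p$ consecutive times in $(n_0+1,n]$ include a $t$ with $Y_t\in\mathcal G$.*

**Proof.** The variables $\mathbf 1\{|X_{t+k}|>x\}-P_{Y_{t+1}}(|X_k|>x)$ are martingale differences along each residue class of $t$ modulo $k$. By Azuma's inequality,
$$\frac1\ell\sum_{t=s+1}^{s+\ell}P_{Y_{t+1}}(|X_k|>x)\le\hat F_n(x)$$
holds for all $p\le s\le n-\ell-p$, $k\le p$ and integers $1\le x\le n$, except with probability at most $n^2p^2\exp(-\ell^{1/3}/(2p^2))=o(1)$.

On $\mathcal C_n$, the average of $\sum_kP_{Y_{t+1}}(|X_k|>x_k)/(2^k\lambda_k)$ over such a stretch is therefore below one. So one of its states satisfies the condition of Lemma 5.1. Since $\ell\ge2p$, every interval in the statement contains such a stretch of states. ∎

If $\mathcal G$ is empty, then $P(\mathcal C_n)=o(1)$. Otherwise fix $y_0\in\mathcal G$ and define a *modified chain* with states $\zeta=(y,i)$, where $0\le i<2\ell$ is an age. Draw $X$ from $K(y,\cdot)$, and let $y'$ be the updated lag vector.

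- If $i+1\ge p$ and $y'\in\mathcal G$, move to $(y',0)$.
- Otherwise, if $i+1<2\ell$, move to $(y',i+1)$.
- Otherwise restart at $(y_0,0)$.

Start at time $n_0+1$ in $(Y_{n_0+1},p)$, and use the original observations until the first restart. By Lemma 5.2, the probability that $\mathcal C_n$ holds and a restart occurs by time $n$ is $o(1)$.

**Lemma 5.3.** *There is a positive linear functional $\mu$ with $\mu(1)=1$ such that, for every measurable $|f|\le1$, the modified chain satisfies*
$$f(\zeta_t,X_t)-\mu(f)=D_t+\hat u(\zeta_t)-\hat u(\zeta_{t+1}),$$
*with a function $|\hat u|\le20\ell^2$ and martingale differences $|D_t|\le42\ell^2$.*

**Proof.** The visits to age $0$ cut the path into cycles of length at most $2\ell$. No cycle ends before its $p$-th step, and its course from that step on depends only on the current lag vector. By (1), the kernel $\bar K$ of successive cycle starts contracts total variation by the factor $1-1/(2\ell)$. Let $\pi$ be its invariant law.

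Write $f^\circ(y)$ for the expected sum of $f$ over a cycle started at $y$, and put $\mu(f)=\pi f^\circ/\pi1^\circ$. The function $(f-\mu(f))^\circ$ has $\pi$-mean zero and is bounded by $4\ell$. Hence $u=\sum_{i\ge0}\bar K^i(f-\mu(f))^\circ$ is bounded by $16\ell^2$.

Let $\hat u(\zeta)$ be the expected sum of $f-\mu(f)$ over the rest of the current cycle, plus the expected value of $u$ at the next cycle start. Then $\hat u(y,0)=u(y)$ and $|\hat u|\le20\ell^2$. Conditioning on one step gives $\hat u(\zeta_t)=E[f(\zeta_t,X_t)-\mu(f)+\hat u(\zeta_{t+1})\mid\zeta_t]$, which is the assertion. ∎

#### 5.2.2 Main results

**Proof of Theorem 3.1.** It suffices to consider the modified chain. After conditioning on the first $n_0$ observations, we may work along an arbitrary sequence of kernels, starting values and deterministic functions $q$.

Lemma 5.3 and Azuma's inequality give $P(T_n'>n^{3/4})\le2n\exp(-\sqrt n/(C\ell^4))\to0$.

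Applied to the entries of $q$, Lemma 5.3 yields martingale differences $D_t$ and remainders of order $\ell^3$. The conditional covariance $v(\zeta_t)$ of $D_t$ is of order $\ell^6$. Put $\Gamma=\mu(v)$, which is positive semi-definite. A second application of the lemma gives
$$\max_k\Big\|\sum_{t=n_0+1}^k(v(\zeta_t)-\Gamma)\Big\|=O_P(\ell^8\sqrt n).\tag{2}$$

Let $\Sigma=\Gamma+\ell^{-1}\mathrm{Id}$, and pass to a subsequence on which $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\to\Lambda\le\mathrm{Id}$. The differences $(n-n_0)^{-1/2}\Sigma^{-1/2}D_t$ tend to zero uniformly. By (2), their predictable covariation at rescaled time $s$ tends to $s\Lambda$. The martingale functional central limit theorem shows that $(n-n_0)^{-1/2}\Sigma^{-1/2}S(\cdot;q)$ converges to $\Lambda^{1/2}$ times a standard Brownian bridge. The norm of this limit is at most that of the bridge.

It remains to replace $\Sigma^{-1}$ by $A$. Let $M_i$ be the sum of the $D_t$ over batch $i$. Since $\bar q-\mu(q)=O_P(\ell^3/\sqrt n)$, we have $\max_i\|S_i-M_i\|=O_P(\ell^3)$. The matrices $M_iM_i^{\mathsf T}-\sum_{\text{batch }i}v(\zeta_t)$ are martingale differences in $i$ with second moments $O(b^2\ell^{12})$. Together with (2) and $E\|M_i\|=O(\ell^3\sqrt b)$, this yields
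$$\hat\Gamma-\Gamma=O_P(\ell^6n^{-1/4}+\ell^8n^{-1/2})=o_P(1/\ell).$$
Hence $\Sigma^{1/2}A\Sigma^{1/2}\to\mathrm{Id}$ in probability, and $\limsup P(T_n>c_\alpha)\le\alpha$. ∎

**Proof of Theorem 3.2.** a) Under the mixing assumption, a centered sum of $\ell$ indicators has $2k$-th moment $O(\ell^k)$ for every $k$ ([Rio, 2017, Chapter 2]). A union bound gives $\hat F_n(x)\le\sup_{t,n}P(|X_t|>x)+o_P(1)$ for fixed $x$. Take $r_k=x_k$, so that $\lambda_k$ depends only on $x_1,\dots,x_{k-1}$. By tightness, the $x_k$ can be chosen successively with $\sup_{t,n}P(|X_t|>x_k)<\lambda_k$. They do not depend on $n$, so $a_p\le\log\ell$ eventually.

b) Let $\tau=\sqrt{\sigma^2-1}$. For a large constant $C_0$, define successively
$$s_k=\sqrt{2a_{k-1}}+C_0k,\qquad x_k=\lceil L+\sigma^2s_k/\tau\rceil,\qquad r_k=x_k-s_k/\tau .$$
The conditional probability of $|X_t|>x_k$ given the past is at most $\exp(-s_k^2/2-s_k^2/(2\tau^2))$. From $\bar\Phi(z)\ge\varphi(z+1)$ for $z\ge0$ we get
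$$\lambda_k\ge\frac\kappa5\,4^{-k-2}\exp\Big(-a_{k-1}-\frac{s_k^2}{2\tau^2}-\frac{s_k}\tau\Big).$$
Moreover, $s_k^2/2-a_{k-1}\ge C_0ks_k/2$ and $s_k\ge C_0k$. So for large $C_0$ the conditional probability is at most $\lambda_k/2$ for every $k$. By Azuma's inequality, with probability tending to one,
$$\hat F_n(x_k)\le\lambda_k/2+2\ell^{-1/3}\qquad\text{for all }k\le p .$$

Since $r_k=\tau\sqrt{2a_{k-1}}+O(k)$ and $1+\tau^2=\sigma^2$, the triangle inequality gives
$$\sqrt{2a_k}\le\sigma\sqrt{2a_{k-1}}+O(k).$$
Thus $a_p$, $x_k$ and $\log(1/\lambda_k)$ are all at most $C_1\sigma^{2p}\le C_1\sigma^{-2C}\log n$. For large $C$ this is at most $\frac14\log\ell$. Then $\lambda_k\ge\ell^{-1/4}\ge4\ell^{-1/3}$ eventually, and the certificate holds. ∎

### 5.3 Proofs of Section 3.2

#### 5.3.1 Preliminary results

The first lemma allows the regression function to use random *keys* $\xi_t$, uniform on a cube, which the test does not see. Put $W_t=(Y_t,\xi_t,\dots,\xi_{t-p+1})$.

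**Lemma 5.4.** *Let $(X_t,U_t,\xi_t)$ be stationary with $X_t=U_t+\varepsilon_t$. Assume that $\varepsilon_t$ and $\xi_{t+1}$ are independent of each other and of $(U_s,\xi_s,X_{s-1})_{s\le t}$. If $P(U_t\ne G(W_t))\le\delta$ for some measurable $G$, then every test satisfies*
$$E\chi_n(X_1,\dots,X_n)\le\operatorname{size}(\chi_n;\mathcal N_p(1))+2n\delta .$$

**Proof.** *Truncation.* Replace $U_t$ by $U_t\mathbf 1\{|U_t|\le L'\}$, and $X_t$ by this value plus $\varepsilon_t$. This preserves stationarity and the independence assumption. It changes $\delta$ and $E\chi_n$ by amounts that vanish as $L'\to\infty$. So we may assume $|U_t|\le L'$.

*Markov approximation.* Consider the chain that draws its drift afresh at each step from the conditional law of $U_t$ given $W_t$. The law of $W_t$ is invariant for this chain, and it is the only invariant law by Doeblin's bound. The pair $(W_t,U_t)$ has the same law in both stationary processes. Each of them therefore agrees on $1,\dots,n$ with the recursion $X_t=G(W_t)+\varepsilon_t$ started from $W_1$, except with probability $n\delta$. So their laws are within $2n\delta$.

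Append one uniform coordinate to each key and use it for the fresh draw. The chain then reads $X_t=G'(W_t)+\varepsilon_t$ with $|G'|\le L'$.

*Removing the keys.* Let $\eta>0$. By Doeblin's bound there is $T$ such that every recursion of order $p$ with drift bounded by $L'+1$, with or without keys, is within $\eta$ of stationarity after $T$ steps. Start all recursions at time $-T$ from independent standard normal lags.

Let $H(i)$, $i\in\mathbb Z$, be independent keys, and substitute $\xi_{t+1}=H(\lfloor JX_t\rfloor)$ for a large integer $J$. For fixed $H$ this gives an ordinary autoregression with a function $|g_H|\le L'$. Reveal the values of $H$ only when they are needed. Averaged over $H$, the process then coincides with the keyed chain until two observations have the same value of $\lfloor JX_t\rfloor$. All conditional densities are at most one, so this has probability at most $(T+n+p+1)^2/J$, which is below $\eta$ for large $J$.

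*Passing to networks.* For fixed $H$, the function $g_H$ is an almost everywhere limit of compactly supported continuous functions bounded by $L'$. By van Nuland's theorem, it is also such a limit of networks bounded by $L'+1$. The path densities up to time $n$ then converge almost everywhere, and so in $L^1$ by Scheffé's lemma. The rejection probability under $g_H$ is therefore at most $\operatorname{size}(\chi_n;\mathcal N_p(1))+\eta$. Average over $H$ and let $\eta\to0$. ∎

The next lemma provides a substitute for a clock.

**Lemma 5.5.** *Fix $M\in\mathbb N$. There is a shift-invariant rule that marks a time $t$ on the basis of the last $\varrho=O(\log^*n)$ keys, with the following property. On any interval of length $p$, except with probability $O((p+\varrho)n^{-3})$, marks are at least $M$ apart and any $2M$ consecutive times contain a mark.*

**Proof.** Join times at distance less than $M$. Give time $t$ the colour $\lfloor n^3\xi_t\rfloor$. This colouring is proper within distance $\varrho$ of the interval, except with the stated probability.

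For each $1\le i<M$, record the first binary position at which the colours of $t$ and $t-i$ differ, together with the digit of $t$ there. Use this list as the new colour of $t$. The new colouring is proper, because the $i$-th entries of $t$ and $t-i$ cannot agree. One round reduces $k$ colours to at most $(2\lceil\log_2k\rceil)^M$, so boundedly many remain after $O(\log^*n)$ rounds.

Now go through the colours in order, and mark a time if none of its neighbours is marked yet. This gives a maximal independent set, which has the required spacing. The rule has range $O(\log^*n)$, and a shift makes it depend on past keys only. Where the colouring is not proper, define it arbitrarily. ∎

We also need ways to move a Gaussian variable onto prescribed sets without changing its law. Let $Z$ be standard normal, and let $F$ be the distribution function of $Z\bmod1$. Its density is positive and at most $1+\varphi(0)$, so $F$ is a $2$-Lipschitz homeomorphism of the circle $\mathbb R/\mathbb Z$.

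**Lemma 5.6.** *a) There is a map $D$ with $D(z,v)\in F^{-1}(v)+\mathbb Z$ and $|D(z,v)-z|\le2$ such that $D(Z,V)$ is standard normal for an independent uniform $V$.*

*b) Let $N\in\mathbb N$, $R\ge1$ and $\Pi=2NR$. For all sufficiently small $\theta>0$ and all $c\in\{0,\dots,2N-1\}$ there are maps $T_0^c,T_1^c$ that move no point by more than $2\Pi$, such that $T_1^c$ takes values in $[0,1)+cR+\Pi\mathbb Z$ and $T_\iota^c(Z)$ is standard normal for an independent Bernoulli($\theta$) variable $\iota$.*

**Proof.** a) For $u\in[0,1]$, let $k_u$ be the right-continuous quantile function of the law on $\mathbb Z$ with weights proportional to $\varphi(u+i)$. By the monotone likelihood ratio, $k_0-1=k_1\le k_u\le k_0$. The law of $\lfloor Z\rfloor$ is a mixture of these laws, so its quantile function obeys the same bounds. Its value at $\Phi(z)$ is $\lfloor z\rfloor$. Put $D(z,v)=u+k_u(\Phi(z))$ with $u=F^{-1}(v)$. The integer part changes by at most one, and the fractional and integer parts of $D(Z,V)$ have the same joint law as those of $Z$.

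b) Let $T_1^c$ map $[k\Pi,(k+1)\Pi)$ affinely onto $[0,1)+cR+k'\Pi$, where $k'=k-1$ for $k\ge0$ and $k'=k+1$ for $k<0$. Each point has at most two preimages, and outside a bounded set the map moves points towards zero. So $T_1^c(Z)$ has a density $f_1\le C\varphi$ with $C\ge1$.

If $\theta C\le1/2$, the density $(\varphi-\theta f_1)/(1-\theta)$ lies between $\varphi/2$ and $2\varphi$. Let $T_0^c$ be the increasing map that transports $\varphi$ to it. Since $\bar\Phi(z+1)<\bar\Phi(z)/2$ for $z\ge0$, comparing tails shows that it moves no point by more than $2$. ∎

#### 5.3.2 Main results

**Proof of Theorem 3.3 a).** By Theorems 3.1 and 3.2 b), it suffices to show that $T_n'>n^{3/4}$ with probability tending to one, uniformly in $\eta n\le m\le(1-\eta)n$, for each $\eta>0$. The stationary laws of $(X_t,\dots,X_{t-d})$ in the two regimes differ. By van Nuland's theorem and dominated convergence, some neuron with rational weights has different means under them. By Doeblin's bound and the law of large numbers, its CUSUM at $k=m$ is of exact order $n$. ∎

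**Proof of Theorem 3.3 b).** We construct a process to which Lemma 5.4 applies, and prove the claim with $4\eta$ in place of $\eta$. As $\mathcal N_p$ increases with $p$, we may take the smallest admissible $p$.

*Step 1: constants.* Put $\tau=\sqrt{\sigma^2-1}$. Choose an integer $N\ge8/\eta^3$ and a number $R\ge7+2L/(\sigma-1)$, and let $B=4NR+2$. Choose $\eta_0\in(0,1/2)$ so small that $\theta=1-(1-2\eta_0)^{2N-1}$ is admissible in Lemma 5.6. Finally choose $M$ with
$$\sigma^M\ge2(R+2B)/\eta_0.\tag{3}$$

*Step 2: the process.* The keys are $\xi_t=(\xi_t',\xi_t'',\xi_t^0,\dots,\xi_t^{2N-1})$. A counter evolves by
$$c_t=c_{t-1}+\mathbf 1\{\xi_t'<N/n\}\pmod{2N}.$$
The regime is $j_t=1$ if $c_t<N$, and $j_t=2$ otherwise. The keys $\xi_t''$ generate marks by Lemma 5.5. A hidden variable $Z_t$ drives the observations through
$$e_t=\tau Z_t+\varepsilon_t,\qquad X_t=g_{j_t}(Y_t)+e_t,\qquad Z_{t+1}^-=\sigma Z_t-\frac\tau\sigma\big(X_t-g_{j_t}(Y_t)\big).\tag{4}$$
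At unmarked times $Z_t=Z_t^-$. At a marked time,
$$Z_t=D\big(T_\iota^{c_t}(Z_t^-),\,\xi_t^{c_t}\big),\tag{5}$$
so that $|Z_t-Z_t^-|\le B$.

The flag $\iota$ signals that another counter value could lead to a nearby value of $Z_t^-$. To define it, let $t'$ be the last mark in $[t-2M,t)$. If there is none, omit $T_\iota^{c_t}$ from (5). For each $c\ne c_{t'}$, solve the last equation of (4) backwards from $Z_t^-$ to time $t'$. In doing so, use the actual observations and counter increments, but pretend that $c_{t'}=c$. Call the result $z_c$. Set $\iota=1$ if, for some $c\ne c_{t'}$, the key $\xi_{t'}^c$ is within circular distance $\eta_0$ of $F(z_c\bmod1)$. Otherwise set $\iota=0$.

*Step 3: the law of the observations.* Let $\mathcal V_t$ be generated by $(X_s)_{s<t}$ and by the counters and marking keys at all times. Call the keys $\xi_{t'}^c$, $c\ne c_{t'}$, of the most recent mark the *unused keys*. We claim that the following property passes from $t$ to $t+1$:

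> $Z_t^-$ is standard normal, the unused keys are independent and uniform, and $Z_t^-$, the unused keys and $\mathcal V_t$ are independent.

Indeed, at a mark the flag has conditional probability $\theta$ given $Z_t^-$ and $\mathcal V_t$. By Lemma 5.6, $Z_t$ is then standard normal and independent of $\mathcal V_t$ and of the new unused keys. At every time,
$$(e_t/\sigma,\ Z_{t+1}^-)=\big((\tau Z_t+\varepsilon_t)/\sigma,\ (Z_t-\tau\varepsilon_t)/\sigma\big)$$
is an orthogonal transformation of $(Z_t,\varepsilon_t)$. This proves the claim. It also shows that $e_t$ is $N(0,\sigma^2)$ and independent of $\mathcal V_t$.

Hence $(c_t,X_t)$ is a Markov switching autoregression with noise level $\sigma$. It has a stationary version by Doeblin's bound. Start from this version, with independent marking keys and with $Z^-$ and the unused keys as in the claim. Each step uses only $Z_t^-$, the unused keys, a fixed number of past observations, counters and marking keys, and fresh inputs. The joint law of these variables does not change with $t$. So the whole process is stationary, and it extends to $t\in\mathbb Z$.

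*Step 4: reading the drift from $W_t$.* The window $W_t$ determines the marks, the counter increments and both values $g_j(Y_s)$ for $t-p+\varrho+d\le s\le t$. Assume that the marks in this range are spaced as in Lemma 5.5, and let $t_0<t_1$ be the first two.

A *candidate* is a pair $(z,c)$ with $z\in F^{-1}(\xi_{t_0}^c)+\mathbb Z$. The true pair $(Z_{t_0},c_{t_0})$ is a candidate. Through (4) and (5), each candidate and $W_t$ determine a trajectory up to time $t$. Let $\Delta_s$ be the distance between the values of $Z_s$ for two distinct candidates, and $\Delta_s^-$ the distance between their values of $Z_s^-$.

We first show that $\Delta_{t_1}\ge R-5$. If $\Delta_{t_1}^->R+2B$, this follows because (5) moves each value by at most $B$. By (3), this case includes candidates with equal counters, which start at distance at least one.

Suppose instead that the counters differ and $\Delta_{t_1}^-\le R+2B$. Solve backwards from the first candidate with the counter of the second. By (3), the result is within $\eta_0/2$ of the starting point of the second. Since $F$ is $2$-Lipschitz, the first candidate has $\iota=1$, and by symmetry so has the second. The maps $T_1^c$ place them at distance at least $R-1$, and $D$ reduces this by at most $4$.

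For $s\geq t_1$ we have $\Delta_{s+1}\ge\sigma\Delta_s-2L-2B\,\mathbf 1\{s+1\text{ is marked}\}$. Therefore
$$\sigma^{-(t-t_1)}\Delta_t\ge R-5-\frac{2L}{\sigma-1}-\frac{2B}{\sigma^M-1}\ge1 .$$
Now $t-t_1\ge p-\varrho-d-4M$ and $\sigma^{p_n^*}=\sqrt{\log n}$. For $p\ge p_n^*+C\log^*n$ with $C$ large, it follows that $\Delta_t>4\sqrt{\log n}$.

So at most one candidate ends in $[-2\sqrt{\log n},2\sqrt{\log n}]$. The true one does so except with probability $n^{-2}$. Selecting it recovers the drift $U_t=g_{j_t}(Y_t)+\tau Z_t$ from $W_t$ with error probability $O(n^{-2})$. By Lemma 5.4,
$$E\chi_n\le\operatorname{size}(\chi_n;\mathcal N_p(1))+O(1/n).\tag{6}$$

*Step 5: comparison with one change.* Let $E_m^{12}$ be the event that $j_t=1$ for $-\sqrt n<t\le m$ and $j_t=2$ for $m<t\le n$. Define $E_m^{21}$ likewise. For $1\le m<n$ these events are disjoint. By Doeblin's bound, the law of the sample given $E_m^{12}$ is within $o(1)$ of $Q_m^{12}$, uniformly in $m$, and the same holds for the other direction.

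A switch in a given direction directly after $m$ has probability $1/(2n)$. Given this switch, the length of each adjacent run is a sum of $N$ independent geometric variables, with mean $n$ and variance at most $n^2/N$. For $\eta n\le m\le(1-\eta)n$ and large $n$, Chebyshev's inequality gives
$$P(E_m^{12}),\ P(E_m^{21})\ge\frac1{2n}\Big(1-\frac8{N\eta^2}\Big)\ge\frac{1-\eta}{2n}.$$
Thus $E\chi_n\ge\beta(\chi_n)-3\eta-o(1)$, uniformly in the test. Together with (6) this proves b). ∎

**Proof of Remark 3.1.** After scaling to $\sigma_0=1$, we have $\sigma\to\infty$ while $L/\sigma$ stays fixed. So $R$, $B$ and $\eta_0$ can be kept fixed, and (3) eventually holds with $M=1$. Mark every time, and take $t_0=t-2$ and $t_1=t-1$ in Step 4. This uses $d+2$ lags and gives $\Delta_t\ge\sigma>4\sqrt{\log n}$. ∎

**Proof of Theorem 3.4 b).** Put $j_t=1$ if $\xi_t<1/n$, put $j_t=2$ if $1/n\le\xi_t<2/n$, and let $j_t=j_{t-1}$ otherwise. Let $X_t=g_{j_t}(Y_t)+\varepsilon_t$ be stationary.

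If some key in $W_t$ is below $2/n$, the latest such key determines $j_t$. Otherwise all entries of $Y_t$ were generated by regime $j_t$, and Proposition 2.1 identifies it with error probability $o(1/n)$. Lemma 5.4 gives $E\chi_n\le\operatorname{size}(\chi_n;\mathcal N_p(1))+o(1)$.

Each of the events $E_m^{12},E_m^{21}$ now has probability $(1+o(1))/(2en)$. Hence $E\chi_n\ge\beta(\chi_n)/e-o(1)$. ∎

**Proof of Theorem 3.4 a).** We may take $p=\lfloor(1-\eta)I^{-1}\log n\rfloor$. Let $K_j$ be the transition operator of $Y_t$ in regime $j$. Put
$$n_1=\lfloor n/\log n\rfloor,\qquad N=n_1\omega_p=n^{\eta+o(1)},\qquad J=\lceil\log^2n\rceil,$$
$$w_j=\frac{d(\pi_1\wedge\pi_2)}{d\pi_j},\qquad\bar w_j=\sum_{i=0}^JK_j^iw_j\le J+1 .$$
Let $\rho(x)=2^{-1/2}-e^{-x^2/2}$. Then
$$E\rho(\delta+\varepsilon_t)=2^{-1/2}(1-e^{-\delta^2/4})\ge(|\delta|\wedge1)^2/7.\tag{7}$$
Say that a stretch of $n_1$ consecutive times *fits* regime $j$ if, summing over the stretch,
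$$\sum\bar w_j(Y_t)\le N^{1.1}\quad\text{and}\quad\sum\bar w_j(Y_t)\,\rho(X_t-g_j(Y_t))\le N^{0.6}.$$
Reject if $(p,p+n_1]$ fits one regime and $(n-n_1,n]$ fits the other.

*Power.* In the stationary regime $j$, the first sum has mean $(J+1)N$. The second has mean zero and variance at most $(J+1)^2N$. So the stretch fits with probability tending to one. By Doeblin's bound, the power tends to one uniformly in $2n_1\le m\le n-2n_1$.

*Size.* Fix a null kernel $K$ with $\kappa=1$, and put $\Delta_j(y)=E[\,|g(y,V)-g_j(y)|\wedge1\,]$. Then $\Delta_1+\Delta_2\ge|g_1-g_2|\wedge1$. Bounding the transition densities of the $d$ most recent coordinates from below by $\underline\varphi$ gives
$$\int(\Delta_1+\Delta_2)\,d(\pi_1\wedge\pi_2)\ge\omega_{p-d}\int(|g_1-g_2|\wedge1)\,\underline\varphi^{\otimes d}\ge2c\,\omega_p$$
for a constant $c>0$. Hence $\pi_j(w_j\Delta_j)\ge c\,\omega_p$ for some $j$. It suffices to show that a given stretch fits this regime with probability $o(1)$. We drop the index $j$ from $w$, $\bar w$ and $\Delta$.

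Let $u=\sum_{i<J}K_j^i(w\Delta)$. Then $0\le u\le J$, and both $u$ and $K_ju$ are at most $\bar w$. Doeblin's bound gives
$$K_ju-u=K_j^J(w\Delta)-w\Delta\ge c\,\omega_p-n^{-2}-\bar w\Delta .$$
Put $R_n=2\sqrt{\log n}+1$. For $|x|\le R_n-1$, the Gaussian likelihood ratio satisfies $e^{\delta x-\delta^2/2}\ge1-R_n(|\delta|\wedge1)$. Therefore $Ku\ge(1-R_n\Delta)K_ju-Jn^{-2}$, and
$$Ku-u\ge c\,\omega_p-(R_n+1)\bar w\Delta-(J+1)n^{-2}.\tag{8}$$

Consider the two martingales obtained by conditionally centering $u(Y_{t+1})$ and $\bar w(Y_t)\rho(X_t-g_j(Y_t))$. Stop them just before $\sum\bar w(Y_t)$ exceeds $N^{1.1}$, which is a predictable rule. Since $u\le\bar w\le J+1$, both stopped martingales have second moment $O(JN^{1.1})$. So both are at most $N^{0.6}$ in absolute value, except with probability $o(1)$, uniformly in $K$.

Suppose that these bounds hold and that the stretch fits. By (7), $\sum\bar w\Delta^2\le14N^{0.6}$. The Cauchy–Schwarz inequality gives $\sum\bar w\Delta\le4N^{0.85}$. Summing (8) over the stretch yields
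$$J+N^{0.6}\ge cN-4(R_n+1)N^{0.85}-1,$$
which is false for large $n$. ∎

## References

Bastian, P., Kutta, T., and Langer, S. (2026). Sequential monitoring of concept drift with neural networks. arXiv:2612.01521.

Carrasco, M. (2002). Misspecified structural change, threshold, and Markov-switching models. *J. Econometrics*, 109.

Chen, B. and Wornell, G. W. (2001). Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inform. Theory*, 47.

Chen, H., Tang, J., and Gupta, A. (2022). Change detection of Markov kernels with unknown pre and post change kernel. arXiv:2201.11722.

Christ, M., Gunn, S., and Zamir, O. (2024). Undetectable watermarks for language models. *Proc. COLT*.

Cole, R. and Vishkin, U. (1986). Deterministic coin tossing with applications to optimal parallel list ranking. *Inform. and Control*, 70.

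Davis, R. A., Huang, D., and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. *Ann. Statist.*, 23.

Elia, N. (2004). When Bode meets Shannon: control-oriented feedback communication schemes. *IEEE Trans. Automat. Control*, 49.

Glynn, P. W. and Ormoneit, D. (2002). Hoeffding's inequality for uniformly ergodic Markov chains. *Statist. Probab. Lett.*, 56.

Goldberg, A. V., Plotkin, S. A., and Shannon, G. E. (1988). Parallel symmetry-breaking in sparse graphs. *SIAM J. Discrete Math.*, 1.

Hsu, D., Kontorovich, A., Levin, D. A., Peres, Y., Szepesvári, C., and Wolfer, G. (2019). Mixing time estimation in reversible Markov chains from a single sample path. *Ann. Appl. Probab.*, 29.

Hušková, M., Prášková, Z., and Steinebach, J. (2007). On the detection of changes in autoregressive time series I. Asymptotics. *J. Statist. Plann. Inference*, 137.

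Kirch, C. and Schwaar, S. (2025). Estimation of change points for non-linear (auto-)regressive processes using neural network functions. arXiv:2504.08956.

Kirch, C. and Tadjuidje Kamgaing, J. (2012). Testing for parameter stability in nonlinear autoregressive models. *J. Time Series Anal.*, 33.

Koop, G. and Potter, S. M. (2001). Are apparent findings of nonlinearity due to structural instability in economic time series? *Econom. J.*, 4.

Mohr, M. and Neumeyer, N. (2020). Consistent nonparametric change point detection combining CUSUM and marked empirical processes. *Electron. J. Stat.*, 14.

Preinerstorfer, D. and Pötscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. *Econometric Theory*, 32.

Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes*. Springer.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback I: No bandwidth constraint. *IEEE Trans. Inform. Theory*, 12.

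Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 48.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks*, 173, 106181.

Zamir, O. (2024). Excuse me, sir? Your language model is leaking (information). arXiv:2401.10360.
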